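# On the Error Bound of an Aggregation Method for Vector Regression Tasks in Crowdsourcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crowdsourced labels are often real vectors, and several noisy responses must be merged into one estimate. Kim, Lee and Jung proposed a message-passing algorithm for this problem. They stated an error bound of order $1/(qlr)$, where $q$ is the quality of the crowd, $l$ the number of workers per task and $r$ the number of tasks per worker. In this paper, we show that this bound cannot be proved at full strength, because it is false. In the Dirichlet crowd model it holds for $l=r=2$ and fails for every other pair of degrees. We then give a short proof of a corrected bound for the same algorithm in the large-system limit. Its leading term has order $1/(ql)$ and the best possible constant. We also show that the algorithm approaches an oracle estimator when the degrees are large and the reliabilities have finite mean.

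**Keywords:** Crowdsourcing · Vector regression · Error bound

## 1 Introduction

Training sets for object localization and pose estimation are commonly annotated by crowd workers whose accuracy is unknown. A requester therefore collects several responses per task and must decide how much to trust each one.

Kim, Lee and Jung [4] choose these weights by alternately estimating the answers and the workers' errors. Their Theorem 1 concerns a random $(l,r)$-regular assignment of $m$ tasks of dimension $D\ge1$, with $l,r>1$. Write $\hat l=l-1$ and $\hat r=r-1$. The theorem asserts that if $q>1+(D+1)/(\hat l\hat r)$, then, as the number $k$ of iterations grows,

$$
\mathrm E_{\mathcal{ALG}}\le \kappa(l,r)\cdot\frac1{qm}\sum_{i\in[m]}T_i,
\qquad
\kappa(l,r)=\frac{(1+1/(\hat l\hat r))^2}{(\sqrt2+1)\,\hat l\hat r}. \tag{1}
$$

In this paper, we ask whether (1) has a simple proof, and find that it has no proof at all. Its right side tends to zero as $r\to\infty$ with $l$ fixed. Yet the output is always a convex combination of $l$ responses, and their convex hull can miss the truth.

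We therefore determine the degrees for which (1) is valid and prove replacements for it (Table 1). The main replacement, Theorem 2, uses two identities for weighted means and the variance of an average. It needs neither a fixed point of the iteration nor a condition on $q$. The replacements take $m\to\infty$ before $k\to\infty$, so they do not cover unlimited iteration on a fixed finite graph.

**Table 1.** Summary of results, where $\bar T=\frac1m\sum_iT_i$.

| Setting | Result | Location |
|---|---|---|
| $l=r=2$ | (1) holds | Theorem 1 |
| Every other $(l,r)$ | (1) fails | Theorem 1 |
| All $l,r>1$; $m\to\infty$ | Error at most $\big(\sqrt{\bar T/(ql)}+2\sqrt{l/\hat r}\,\big)^2$ | Theorem 2 |
| $\hat r\bar T\ge432\ln l$; $m\to\infty$ | Error $O\big(\bar T/(ql)+1/(q\hat r)\big)$ | Theorem 3 |

**Related Work.** Karger, Oh and Shah [3] analyzed message passing for binary tasks by replacing the random graph with a tree, and we borrow this reduction. For regression, the closest guarantee is that of Ok et al. [7]. They compare a different, Bayesian algorithm with an oracle, assuming Gaussian noise with finitely many possible variances. Iterative reweighting of continuous ratings appears earlier in Laureti et al. [5].

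Means with estimated inverse-variance weights are classical in statistics [2,6]. The idea of comparing such a mean with one whose weights are known comes from that literature. We are not aware of an earlier correction of (1).

## 2 Preliminaries

Tasks are assigned by a uniformly random simple $(l,r)$-regular bipartite graph. The neighborhoods of task $i$ and worker $j$ are $\delta_i$ and $\delta_j$. The truth $t_i$ lies in the interior of the probability simplex in $\mathbb R^{D+1}$. Norms are Euclidean, so squared distances in the simplex are at most 2.

**Dirichlet Crowd Model.** Workers have i.i.d. reliabilities $w_j>0$. Given these, the responses $A_{ij}\sim\mathrm{Dir}(w_jt_i)$ are independent. Thus $A_{ij}$ has conditional mean $t_i$ and conditional mean squared error $s_jT_i$, where

$$
s_j=\frac1{w_j+1},\qquad T_i=1-\|t_i\|^2 .
$$

We set

$$
q^{-1}=\mathbb E s_j,\qquad \sigma^2=\frac{\bar T}q,\qquad
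\mathrm E_{\mathcal{ALG}}=\frac1m\sum_i\mathbb E\|\hat t_i-t_i\|^2 .
$$

The model and the proof in [4] are deferred to an appendix that was not available to us. We have reconstructed the parametrization, $T_i$ and the loss from the model's name and the definition of $q$ in [4, Eq. (6)]. The first argument in Sect. 4.1 does not depend on these choices.

**Majority Voting ($\mathcal{MV}$).** The plain average of the $l$ responses has average error $\sigma^2/l$.

**Weighted Voting.** For $b_1,\dots,b_L>0$, the *$b$-mean* of vectors $A_1,\dots,A_L$ is $\sum_jp_jA_j$, where $p_j=H/b_j$ and $H=(\sum_j1/b_j)^{-1}$. Expanding the square shows that, for any $p'$ with sum one,

$$
\sum_j p_j'^2b_j=H+\sum_j(p'_j-p_j)^2b_j. \tag{2}
$$

So $p$ minimizes the left side, and in particular

$$
\sum_jp_j^2b_j=H\le L^{-2}\sum_jb_j. \tag{3}
$$

Let $z$ be the $b$-mean, and let $x$ be the $W$-mean, with weights $\tilde p_j\propto1/W_j$. Since $\tilde p_jW_j$ is constant and $\sum_j(A_j-z)/b_j=0$,

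$$
x-z=\sum_j\tilde p_j\Big(1-\frac{W_j}{b_j}\Big)(A_j-z). \tag{4}
$$

Our oracle estimator is the $s$-mean. Its average error is $\mathrm E_{\mathcal{OC}}=\bar T\,\mathbb E\big[1/\sum_{j=1}^l(w_j+1)\big]$.

## 3 Inference Algorithm

We recall the algorithm of [4]. It starts from independent messages $y^{(0)}_{j\to i}\sim\mathcal N(0,1)$.

### 3.1 Task Message

The task message and its residual are

$$
x^{(k)}_{i\to j}=\frac{\sum_{h\in\delta_i\setminus j}y^{(k-1)}_{h\to i}A_{ih}}{\sum_{h\in\delta_i\setminus j}y^{(k-1)}_{h\to i}},
\qquad
\rho^{(k)}_{ij}=\|A_{ij}-x^{(k)}_{i\to j}\|^2 .
$$

### 3.2 Worker Message

The worker message is

$$
y^{(k)}_{j\to i}=\Big(\frac1{\hat r}\sum_{i'\in\delta_j\setminus i}\rho^{(k)}_{i'j}\Big)^{-1}.
$$

After $k$ iterations, the output $\hat t_i$ is the $W$-mean of the responses to task $i$, where

$$
W_j=\frac1{\hat r}\sum_{i'\in\delta_j}\rho^{(k)}_{i'j}.
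$$

The normalization in [4] is $1/r$, which gives the same weights. If a residual sum vanishes, it may be replaced by any positive number without affecting our arguments. The output is a convex combination of responses, and so is each task message with $k\ge2$.

## 4 Validity of the Published Bound

### 4.1 A Counterexample

Fix $l$, $D$ and a crowd with $q>1$, and give all tasks the same truth $t$. The distance from $\hat t_i$ to $t$ is at least the distance from the convex hull of the $l$ responses to $t$. Suppose that responses have a positive density on the simplex, as they do for any Dirichlet parameters. With positive probability they all fall in a small ball away from $t$. Hence the expected error, squared or not, has a positive lower bound independent of $r$, $m$ and $k$. As $r\to\infty$, the hypothesis on $q$ eventually holds and the right side of (1) tends to zero. **Therefore (1) is false.**

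For a numerical instance, take $D=1$, $l=2$, $r=5$, $t_i=(\frac12,\frac12)$ and $w_j=2$. Then $q=3>3/2$ and $T_i=\frac12$. The two responses to a task are $(\frac12+U_j,\frac12-U_j)$, with $U_1,U_2$ independent and uniform on $[-\frac12,\frac12]$. Their signs agree with probability $\frac12$, so

$$
\mathrm E_{\mathcal{ALG}}\ge\frac12\cdot2\,\mathbb E\min(|U_1|,|U_2|)^2=\frac1{24}>0.041 .
$$

The right side of (1) is $25(\sqrt2-1)/384<0.027$.

### 4.2 Varying the Degrees

**Theorem 1.** *If $l=r=2$, then $\mathrm E_{\mathcal{ALG}}\le\frac98\sigma^2$ for every crowd, graph and $k\ge1$, and so (1) holds. For every other pair $l,r>1$, there are instances with arbitrarily large $m$ and $q>1+(D+1)/(\hat l\hat r)$ such that $\inf_{k\ge3}\mathrm E_{\mathcal{ALG}}>\kappa(l,r)\sigma^2$.*

*Proof.* Let $l=r=2$. Both residuals at task $i$ equal the squared distance $d_i$ between its two responses, and $\mathbb Ed_i=2T_i/q$. Let $a_i,a_i'$ be the values of $d$ at the other tasks of its two workers. The final weights are proportional to $1/(d_i+a_i)$ and $1/(d_i+a_i')$. Since $(2d_i+a_i+a'_i)^2\ge8d_i(a_i+a'_i)$,

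$$
\|\hat t_i-\hat t_i^{(\mathcal{MV})}\|^2=\frac{d_i(a_i-a_i')^2}{4(2d_i+a_i+a_i')^2}\le\frac{a_i+a_i'}{32}.
$$

As $\sum_i(a_i+a'_i)=2\sum_id_i$, the right side has average expectation $\sigma^2/8$. The triangle inequality in $L^2$ gives

$$
\mathrm E_{\mathcal{ALG}}\le\Big(\frac1{\sqrt2}+\frac1{\sqrt8}\Big)^2\sigma^2=\frac98\sigma^2<\kappa(2,2)\sigma^2 .
$$

Next suppose that $r\ge3$ or $l\ge4$. If $r\ge3$, then $(\sqrt2+1)l\kappa\le9/4$. If $r=2$ and $l\ge4$, then $(\sqrt2+1)l\kappa=(l/\hat l)^3\le64/27$. In both cases $\kappa<1/l$.

Put $N=D+1$. Let every truth be the center of the simplex and let every $w_j=N$. Then $q=D+2$ satisfies the hypothesis, responses are uniform on the simplex, and $\sigma^2=D/(N(N+1))$. For independent errors $\xi=A-t$ and $\xi'$, the Dirichlet moments give

$$
\operatorname{Var}\|\xi\|^2=\frac{4D}{(N+1)^2(N+2)(N+3)}\le\frac{4\sigma^4}D,
\qquad
\mathbb E\langle\xi,\xi'\rangle^2=\frac{\sigma^4}D .
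$$

So the Gram matrix $\Gamma$ of the $l$ errors at a task satisfies $\mathbb E\|\Gamma-\sigma^2I\|_F^2\le l(l+3)\sigma^4/D$. For all weights $p$ with sum one,

$$
p^\top\Gamma p\ge\frac{\lambda_{\min}(\Gamma)}l\ge\frac{\sigma^2-\|\Gamma-\sigma^2I\|_F}l .
$$

Consequently, for every graph and every $k$,

$$
\mathrm E_{\mathcal{ALG}}\ge\Big(1-\sqrt{l(l+3)/D}\Big)\frac{\sigma^2}l. \tag{5}
$$

This exceeds $\kappa\sigma^2$ for large $D$. The remaining pair $(l,r)=(3,2)$ is treated in Appendix A. ∎

Deleting the factor $\hat r$ from the denominator of $\kappa$ would not repair (1). For $l,r\ge3$ we have $(\sqrt2+1)l\hat r\kappa\le75/32$, so $\hat r\kappa<1/l$ and (5) still gives a contradiction.

## 5 Performance Analysis

We first pass to a tree, following [3, Sect. 2.1]. Fix $l,r,k$. The output at a task depends only on its ball of radius $2k+1$. In the configuration model, this ball contains a cycle with probability $O(1/m)$. The same holds for a uniform simple graph, because the probability of simplicity tends to $e^{-\hat l\hat r/2}>0$. By symmetry, the tasks in a cycle-free ball around a random task are a uniform sample without replacement. This differs from sampling with replacement by $O(1/m)$ in total variation.

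Since the loss is at most 2,

$$
\mathrm E_{\mathcal{ALG}}=\mathcal E_k+O_{l,r,k}(1/m). \tag{6}
$$

Here $\mathcal E_k$ is the mean squared error at a root task $o$ of the infinite $(l,r)$-regular tree, whose truths are drawn independently and uniformly from $t_1,\dots,t_m$.

Let $t$ be the truth at the root and $A_j=t+\xi_j$ its responses. Put $v_j=s_j\bar T$, so that $\mathbb Ev_j=\sigma^2$. Let $\mathcal F$ be generated by all reliabilities, all initial messages, and the truths and responses at tasks other than $o$. For $\mathcal F$-measurable coefficients $a_j$,

$$
\mathbb E\Big[\big\|\textstyle\sum_ja_j\xi_j\big\|^2\,\Big|\,\mathcal F\Big]=\sum_ja_j^2v_j. \tag{7}
$$

The quantity $V_j^{(k)}=1/y^{(k)}_{j\to o}$ is $\mathcal F$-measurable. For $k\ge2$, let $e_k$ be the mean squared error of a task message. Given $w_j$, the variable $V^{(k)}_j$ averages $\hat r$ independent residuals in $[0,2]$. Each has mean $v_j+e_k$, because $(t_i,x_{i\to j})$ is independent of $w_j$, and $A_{ij}-t_i$ is centered given all three. Hence

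$$
\mathbb E[V_j^{(k)}\mid w_j]=v_j+e_k,\qquad
\operatorname{Var}(V_j^{(k)}\mid w_j)\le\frac2{\hat r}(v_j+e_k). \tag{8}
$$

### 5.1 Error Bound

**Theorem 2.** *For all $l,r>1$, $D\ge1$, $k\ge2$ and every crowd,*

$$
\sqrt{\mathcal E_k}\le\sqrt{\frac{\bar T}{ql}}+2\sqrt{\frac l{\hat r}}. \tag{9}
$$

The first term comes from the noise in $l$ responses, and (5) shows that its constant cannot be lowered for any $l$. The second bounds the cost of estimating the weights. The bound is uniform in $k$, so it persists as $k\to\infty$.

*Proof.* Put $\tau=2/\hat r$, $c=e_k+\tau$ and $b_j=v_j+c$. Let $z$ be the $b$-mean of the root's responses, with weights $p_j$. By (7), (3) and $\sum_jp_j^2\ge1/l$,

$$
\mathbb E\|z-t\|^2=\mathbb E\sum_jp_j^2(b_j-c)\le\frac{\sigma^2+c}l-\frac cl=\frac{\sigma^2}l .
$$

The unknown $e_k$ has cancelled, which is why no recursion is needed.

It remains to compare $\hat t_o$ with $z$. By (7), and by (2) with $p'$ the $j$-th unit vector,

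$$
\mathbb E[\|A_j-z\|^2\mid\mathcal F]\le\sum_h(\mathbf 1_{h=j}-p_h)^2b_h\le b_j .
$$

Also $0\le W_j-V_j^{(k)}\le\tau$, so

$$
|W_j-b_j|\le B_j:=|V_j^{(k)}-v_j-e_k|+\tau .
$$

The variable $B_j$ is $\mathcal F$-measurable, and (8) gives $\mathbb E[B_j^2\mid w_j]\le2\tau(v_j+e_k)+2\tau^2=2\tau b_j$. Now (4) yields

$$
\mathbb E\|\hat t_o-z\|^2\le\sum_j\mathbb E\Big[\frac{B_j^2}{b_j^2}\|A_j-z\|^2\Big]\le\sum_j\mathbb E\frac{B_j^2}{b_j}\le\frac{4l}{\hat r}. \tag{10}
$$

The triangle inequality in $L^2$ completes the proof. ∎

**Corollary 1.** *Fix the distribution of the truths and a crowd with $\mathbb Ew<\infty$. Then*

$$
\limsup_{l\to\infty}\ \limsup_{r\to\infty}\ \sup_{k\ge3}\ \frac{\mathcal E_k}{\mathrm E_{\mathcal{OC}}}\le1 .
$$

*Proof.* Apply the preceding proof to $\hat l$ workers, with $V_j^{(k-1)}$ in place of $W_j$. It gives $\sqrt{e_k}\le\sigma/\sqrt{\hat l}+2\sqrt{\hat l/\hat r}$ for $k\ge3$.

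Let $\pi_j\propto w_j+1$ be the oracle's weights. By (7) and (2),

$$
\mathbb E\|z-t\|^2\le\mathbb E\sum_j\pi_j^2(v_j+c)\le\mathrm E_{\mathcal{OC}}+c\,\mathbb E\max_j\pi_j .
$$

Jensen's inequality gives $\mathrm E_{\mathcal{OC}}\ge\bar T/(l\,\mathbb E[w+1])$. Together with (10), this bounds the inner limit superior by

$$
1+\frac{2\,\mathbb E[w+1]}q\,\mathbb E\max_j\pi_j .
$$

By the strong law of large numbers, $\max_j\pi_j\to0$ almost surely as $l\to\infty$. Bounded convergence finishes the proof. ∎

### 5.2 Dependence on the Quality

The remainder in (9) grows with $l$ and does not improve with $q$. Both defects disappear when each worker has enough tasks.

**Theorem 3.** *Let $l,r>1$, $\hat r\bar T\ge432\ln l$ and $k\ge6+4\ln l$. For every crowd and every $D\ge1$,*

$$
\mathcal E_k\le\frac1q\Big(\frac{17\,\bar T}l+\frac{563}{\hat r}\Big).
$$

If also $\hat r\bar T\ge l$, the error is $O(\bar T/(ql))$, which matches (5) up to a constant. We have not optimized the constants.

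The idea is that $V_j^{(k)}$ rarely falls below $\frac23v_j$. Outside that event, (3) controls the error and (2) controls the final reweighting. The complete proof is in Appendix B.

## 6 Conclusion

The bound (1) is valid only for $l=r=2$. The algorithm of Kim, Lee and Jung nevertheless admits an elementary guarantee, with sharp leading term $\bar T/(ql)$, and it approaches the oracle in the sense of Corollary 1. We leave open the optimal remainder in (9) and the behavior of unlimited iteration on a fixed finite graph.

## Appendix A. The Case $(l,r)=(3,2)$ of Theorem 1

Here $\kappa=\frac98(\sqrt2-1)<0.466$. Let $g(A_1,A_2,A_3)$ be the weighted mean with weights proportional to

$$
\|A_1-A_2\|^{-2},\qquad\|A_1-A_2\|^{-2},\qquad\|A_1-A_3\|^{-2}.
$$

We compute the error of $g$ and then force the algorithm to imitate it.

**Gaussian Error.** Let $Z_1,Z_2,Z_3$ be independent standard normal scalars with average $\bar Z$. Put $a=Z_2-Z_1$ and $b=Z_3-Z_1$. Then

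$$
g(Z_1,Z_2,Z_3)-\bar Z=-\frac{(a^2-b^2)(a-2b)}{3(a^2+2b^2)},
$$

which is independent of $\bar Z$. In polar coordinates, $a=\sqrt2S\cos(\theta-\frac\pi6)$ and $b=\sqrt2S\cos(\theta+\frac\pi6)$, where $\theta$ is uniform and independent of $S$, and $\mathbb ES^2=2$. With $\psi=2\theta+\frac\pi6$ and $u=\sqrt3+\cos\psi$,

$$
(g-\bar Z)^2=\frac{S^2}{6u^2}\big(1-\cos(2\psi-\tfrac\pi3)\big)(1-\sin\psi).
$$

The even part in $\psi$ of the product of the last two factors is $\frac92-6\sqrt3\,u+8u^2-\sqrt3\,u^3$. Since $\mathbb Eu=\sqrt3$, $\mathbb Eu^{-1}=1/\sqrt2$ and $\mathbb Eu^{-2}=\sqrt6/4$,

$$
\mathbb Eg^2=\frac13+\frac13\Big(5-\frac{15\sqrt6}8\Big)=2-\frac{5\sqrt6}8>0.469 .
$$

**Dirichlet Error.** Take $D=2$ and a common reliability $w$. At the boundary truth $t=(\frac12,\frac12,0)$, the limiting Dirichlet law is a Beta law on an edge, and $T=\frac12$. As $w\to\infty$, the vector $\sqrt{q/T}(A-t)$ converges in law to a standard normal variable along that edge.

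The map $g$ commutes with translations and scalings and is continuous at distinct points. By Fatou's lemma, we can fix $w>3/2$ such that $\mathbb E\|g-t\|^2>0.468\,T/q$. By weak continuity of the Dirichlet law and boundedness of $g$, this inequality also holds at a nearby interior truth $t^{(1)}$, with $T^{(1)}=1-\|t^{(1)}\|^2$ in place of $T$. The hypothesis $q>5/2$ is satisfied.

**The Instance.** For $k\ge2$, every residual at a task lies between the squared smallest altitude $L$ and the squared diameter $U$ of the triangle of responses. We have $L>0$ almost surely, and $U\to0$ in probability as the truth approaches a vertex.

Given $N$, we can therefore choose successively thresholds $1\ge\alpha_1\ge\dots\ge\alpha_N>0$ and interior truths $t^{(2)},\dots,t^{(N)}$ such that:

- a task with truth $t^{(h)}$ has $L\ge\alpha_h$ with probability at least $1-1/N$;
- for $h\ge2$, such a task has $U\le\alpha_{h-1}/N$ with probability at least $1-1/N$, and $T^{(h)}\le T^{(1)}/N^2$.

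Give each truth to $m/N$ tasks, so that $\bar T\le(1+1/N)T^{(1)}/N$.

Consider a task of type 1. For large $m$, with probability $1-O(1/N)$, the other tasks of its three workers have distinct types above 1 and obey the listed bounds. Number the workers by decreasing type of their other task. This numbering is independent of the responses to the task under consideration. For all $k\ge3$, the incoming messages then satisfy

$$
y^{(k-1)}_1\ge Ny^{(k-1)}_2\ge N^2y^{(k-1)}_3,
$$

and the residuals at the three other tasks are at most $1/N$.

The task messages to workers $1,2,3$ are thus within $O(1/N)$ of $A_2,A_1,A_1$, respectively. As $N\to\infty$, the output approaches $g(A_1,A_2,A_3)$ in probability, uniformly in $k\ge3$. The loss is bounded, so for large $N$ and then large $m$,

$$
\inf_{k\ge3}\mathrm E_{\mathcal{ALG}}\ge\frac{0.467\,T^{(1)}}{Nq}\ge\frac{0.467}{1+1/N}\,\sigma^2>\kappa\sigma^2 .\qquad∎
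$$

## Appendix B. Proof of Theorem 3

Put $R=\hat r\bar T$.

**Fourth Moment.** Let $A=t+\xi\sim\mathrm{Dir}(wt)$, $s=1/(w+1)$ and $T=1-\|t\|^2$. We use the Dirichlet Stein identity (see [1]), which can also be checked directly on monomials. For every polynomial $f$,

$$
w\,\mathbb E\langle\xi,\nabla f(A)\rangle=\mathbb E\operatorname{tr}\big[(\operatorname{diag}A-AA^\top)\nabla^2f(A)\big].
$$

The matrix $\operatorname{diag}A-AA^\top$ is positive semidefinite with trace at most 1. For $f=\|\xi\|^4$ we have $\nabla^2f\preceq12\|\xi\|^2I$, so $w\,\mathbb E\|\xi\|^4\le3sT$. Also $\mathbb E\|\xi\|^4\le2sT$, because $\|\xi\|^2\le2$. Adding these inequalities gives

$$
\mathbb E\|\xi\|^4\le5s^2T. \tag{11}
$$

For an independent copy $\xi'$, it follows that $\mathbb E\|\xi-\xi'\|^4\le2\,\mathbb E\|\xi\|^4+6(sT)^2\le16s^2T$.

**Lower Tail.** Let $\varphi$ be the characteristic function of $\xi$, and let $\gamma\sim\mathcal N(0,2\lambda I)$. For any fixed vector $\eta$, the Fourier representation of the Gaussian kernel gives

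$$
\mathbb Ee^{-\lambda\|\xi-\eta\|^2}\le\mathbb E|\varphi(\gamma)|\le\frac{1+\mathbb E|\varphi(\gamma)|^2}2
=\frac{1+\mathbb Ee^{-\lambda\|\xi-\xi'\|^2}}2\le1-\lambda sT+4\lambda^2s^2T .
$$

Apply this conditionally to each residual in $V_j^{(k)}$, with $\eta=x^{(k)}_{i\to j}-t_i$ and $\lambda=1/(24s_j)$. Averaging over $t_i$ bounds each residual's Laplace transform by $e^{-5\bar T/144}$. The residuals are independent given $w_j$, so Markov's inequality yields

$$
\mathbb P\big(V_j^{(k)}<\tfrac23v_j\mid w_j\big)\le e^{R/36-5R/144}=e^{-R/144}\le l^{-3}. \tag{12}
$$

Conditioning also on the reliabilities of the root's other workers changes nothing.

**Iteration.** Let $M_k=\sigma^2+e_k=\mathbb EV_j^{(k)}$ for $k\ge2$. A task message at step $k+1$ is the $V^{(k)}$-mean of $\hat l$ responses. In (7), use

$$
v_j\le\tfrac32V_j^{(k)}+v_j\mathbf 1\{V_j^{(k)}<\tfrac23v_j\}.
$$

Then (3) and (12) give $e_{k+1}\le3M_k/(2\hat l)+\sigma^2/l^2$.

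For $l\ge3$, this implies $M_{k+1}\le\frac34M_k+\frac{10}9\sigma^2$. Since $M_2\le l\sigma^2$ by (7), we get $M_k\le\big(\frac{40}9+(\frac34)^{k-2}l\big)\sigma^2$. For $l=2$ we have $M_k=2\sigma^2$. In either case, $M_{k-1},M_k\le5\sigma^2$ when $k\ge6+4\ln l$.

**Final Estimation.** Write $V_j=V_j^{(k)}$, $V_j'=V_j^{(k-1)}$ and $\rho_j=\rho^{(k)}_{oj}$, so that $W_j=V_j+\rho_j/\hat r$. Let $G\in\mathcal F$ be the event that $V_j,V'_j\ge\frac23v_j$ for all $j\in\delta_o$. Since $\|\hat t_o-t\|^2\le\sum_j\|\xi_j\|^2$, inequality (12) gives

$$
\mathbb E\big[\|\hat t_o-t\|^2\mathbf 1_{G^c}\big]\le l\sigma^2\cdot2l\cdot l^{-3}=\frac{2\sigma^2}l. \tag{13}
$$

Let $z$ now be the $V$-mean, with weights $p$. By (7) and (3),

$$
\mathbb E\big[\|z-t\|^2\mathbf 1_G\big]\le\frac{15\sigma^2}{2l}. \tag{14}
$$

Let $\tilde p$ be the weights of the $W$-mean. Applying (2) first to $V$ and then to $W\ge V$, we obtain

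$$
\sum_j(\tilde p_j-p_j)^2V_j\le\sum_j\tilde p_j^2W_j-\sum_jp_j^2V_j\le\frac1{\hat r}\sum_jp_j^2\rho_j .
$$

On $G$, the Cauchy–Schwarz inequality therefore gives

$$
\|\hat t_o-z\|^2\le\frac3{2\hat r}\Big(\sum_jp_j^2\rho_j\Big)\Big(\sum_h\frac{\|\xi_h\|^2}{v_h}\Big).
$$

Each $\rho_j$ has the form $\|\sum_ga_g\xi_g\|^2$ with $\mathcal F$-measurable coefficients. Given $\mathcal F$ and $t$, its cross terms still have mean zero after multiplication by $\|\xi_h\|^2$. By (11) and conditional independence, $\mathbb E[\|\xi_g\|^2\|\xi_h\|^2\mid\mathcal F]\le5v_gv_h/\bar T$ for all $g,h$. Hence

$$
\mathbb E[\rho_j\|\xi_h\|^2\mid\mathcal F]\le\frac{5v_h}{\bar T}\,\mathbb E[\rho_j\mid\mathcal F].
$$

On $G$, (7) and (3) give $\mathbb E[\rho_j\mid\mathcal F]\le\frac32\big(V_j+\hat l^{-2}\sum_hV_h'\big)$. Using (3) once more, together with $\sum_jp_j^2\le1$ and $l\le2\hat l$, we find

$$
\mathbb E\big[\|\hat t_o-z\|^2\mathbf 1_G\big]\le\frac{45\,l}{4R}\Big(\frac{M_k}l+\frac{l\,M_{k-1}}{\hat l^2}\Big)\le\frac{1125\,\sigma^2}{4R}. \tag{15}
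$$

Adding (13) to twice the sum of (14) and (15) gives $\mathcal E_k\le17\sigma^2/l+563\sigma^2/R$. Since $\sigma^2=\bar T/q$ and $R=\hat r\bar T$, this is the stated bound. ∎
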